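\documentclass[aip,jmp,amsmath,amssymb,reprint,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\op}{{\rm op}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Free energy and approximate storage in Gaussian perceptrons with arbitrary weight and constraint sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

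\begin{abstract}
We consider a perceptron with $M=O(N)$ Gaussian patterns. The weights range over an arbitrary subset $T$ of the sphere of radius $\sqrt N$, and the vector of all $M$ outputs is asked to lie in an arbitrary subset $A$ of a ball of radius $O(\sqrt N)$. Neither set is assumed to be a product, convex or symmetric. When the constraint is softened by a fixed quadratic penalty, we prove a variational formula of Parisi type for the free energy, with error $o(N)$, in which the two sets enter separately. The formula determines the distance from the image of $T$ to $A$ up to $o(\sqrt N)$, and so decides whether the patterns can be stored with vanishing mean square error. The proof uses planted ensembles and does not use ultrametricity. Its main step is a log-concavity property of the disorder given the planted configuration.
\end{abstract}
\maketitle

\section{Introduction}

This paper is about the following storage problem. Let $X$ be an $M\times N$ matrix of independent centered Gaussian variables of variance $1/N$, whose rows are the patterns. Let $T\subset\R^N$ be a set of weight vectors of norm $\sqrt N$, and let $A\subset\R^M$. We ask for a vector $w\in T$ such that
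\begin{equation}
Xw\in A. \label{problem}
\end{equation}
The binary perceptron of Gardner and Derrida \cite{GD} has $T=\{\pm1\}^N$ and $A=[K,\infty)^M$. Its capacity was predicted by Krauth and M\'ezard \cite{KM}, and the prediction at $K=0$ was established in \cite{DS,Huang,Shmalo}.

Aubin, Perkins and Zdeborov\'a \cite{APZ} showed how strongly the answer depends on the shape of $A$. For the rectangle $A=[-K,K]^M$ the first moment bound gives the capacity (see also \cite{PX,ALS}). For the $u$-function constraints $|z_\mu|\ge K$ they obtained the same conclusion when $K<K^*\simeq0.817$, under a numerical hypothesis. For larger $K$ their second moment argument fails, and they argued that full replica symmetry breaking is needed. This leaves the question of what replaces the first moment bound for a general constraint.

For product models the question has recently been answered. Variational formulas are known for the Ising and spherical perceptrons whose energy is a sum of bounded single-pattern terms \cite{OA1,OA2}, and for the Hopfield model \cite{Hopfield}; see also \cite{CM}. In these models the patterns act separately and the weights lie in the cube or the sphere, so one can add a pattern or a weight and compare systems of neighboring sizes. A general pair $(T,A)$ belongs to no such family. Table~\ref{tab} lists some familiar instances. The comparison inequalities of Gordon \cite{Gordon} and Chevet \cite{Chevet} apply to general sets, but are not sharp in general. For the operator norm ball, the first and second moment bounds of Maillard \cite{Maillard} do not meet.

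\begin{table}[h]
\begin{tabular}{|c|c|c|}
\hline
Weights $T$ & Constraint $A$ & Problem\\
\hline
$\{\pm1\}^N$ & product set & step, rectangle and $u$-function perceptrons\\
$\{\pm1\}^N$ & ball of a norm & random vector and matrix discrepancy\\
arbitrary & complement of a ball of a norm & operator norms of Gaussian matrices\\
arbitrary & $\{0\}$ & escape of a random subspace through a mesh\\
\hline
\end{tabular}
\caption{Instances of \eqref{problem}. Our results apply to each of them when $M=O(N)$, with $A$ cut off at radius $O(\sqrt N)$ and with distances measured up to $o(\sqrt N)$.}
\label{tab}
\end{table}

Our main result, Theorem~\ref{main}, treats all pairs $(T,A)$ at once. We take $M=O(N)$, put arbitrary finitely supported probability measures on $T$ and on a set $A$ of radius $O(\sqrt N)$, and replace \eqref{problem} by a quadratic penalty. The theorem gives the free energy up to $o(N)$ by the following recipe.
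\begin{itemize}
\item Split $T$ and $A$ into a bounded number of pieces.
\item For each pair of pieces, optimize a functional made of a term that depends only on the piece of $T$, a term that depends only on the piece of $A$, and an explicit term. The order parameter $\zeta\equiv1$ gives the first moment bound.
\item Take the largest value over the pairs, and the smallest result over the splittings.
\end{itemize}
The matrix $X$ does not appear in the formula. As the penalty becomes hard, we obtain the distance from $XT$ to $A$ up to $o(\sqrt N)$. To our knowledge no exact formula was known when neither side has a product structure. We do not address the finer question of whether this distance is exactly zero.

The proof interpolates between the perceptron and two independent systems in hierarchical Gaussian fields, as in Guerra's method \cite{Guerra}. The error term has no sign. It can be cancelled by adapting the path to the overlaps, an idea found in the adaptive interpolation of Barbier and Macris \cite{BM} and in Mourrat's Hamilton--Jacobi approach \cite{Mourrat}. The obstacle is that several phases with different overlaps may coexist. We remove it by prescribing the law of the planted configuration. Given the configuration, the fields and a thin slice of the pattern matrix have a strongly log-concave law (Lemma~\ref{logconcave}). This is a relative of the elementary fact that a Gaussian vector stays log-concave when conditioned on which of several linear forms is largest. It implies that different phases consist of different configurations, so that conditioning isolates one phase. The pattern matrix is then built up one slice at a time.

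We use several other known ideas. The control representation of the Parisi equation, and its use to prove convexity, are due to Auffinger and Chen \cite{AC}. Related martingale formulas appear in \cite{CIM,MZ}. The description of a hierarchical free energy by relative entropies appears in the work of Bolthausen and Kistler \cite{BK}.

Section~\ref{sec:proof} states the theorem and reduces it to two propositions. Section~\ref{sec:structure} studies the planted laws, and Section~\ref{sec:interp} proves the two propositions.

\section{Proof of correctness of the variational formula}
\label{sec:proof}

Fix $\alpha\ge1$ and $\chi\in(0,1]$, and let $M\le\alpha N$. Let $\rho$ be a probability measure with finite support $T$ in the sphere of radius $\sqrt N$ of $\R^N$. Let $\nu$ be a probability measure with finite support $A$ in the ball of radius $\alpha\sqrt N$ of $\R^M$. The supports may have any cardinality. Define
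\begin{equation}
\cZ=\iint e^{-|Xw-z|^2/(2\chi)}\,\rho(dw)\,\nu(dz),\qquad \phi_N=\frac1N\E\log\cZ .
\end{equation}

Let $\cM$ be the set of nondecreasing functions $\zeta:[0,1]\to[0,1]$. For $\zeta\in\cM$, a nondecreasing Lipschitz function $p$ with $p(0)=0$, and nonempty sets $T'\subset T$, $A'\subset A$, consider the Parisi equations on $\R^N$ and $\R^M$:
\begin{align*}
\partial_s\Phi^w+\tfrac12p'(s)\left(\Delta\Phi^w+\zeta(s)|\nabla\Phi^w|^2\right)&=0,&\Phi^w(1,h)&=\log\int_{T'}e^{w\cdot h}\rho(dw),\\
\partial_s\Phi^z+\tfrac12\left(\Delta\Phi^z+\zeta(s)|\nabla\Phi^z|^2\right)&=0,&\Phi^z(1,y)&=\log\int_{A'}e^{-|y-z|^2/(2\chi)}\nu(dz).
\end{align*}
As usual they are solved by the Cole--Hopf transform for step functions $\zeta$, and by continuity in general. Put $\cI^w_{T'}(\zeta,p)=\Phi^w(0,0)/N$ and $\cI^z_{A'}(\zeta)=\Phi^z(0,0)/N$.

\begin{definition}
For $\zeta\in\cM$ and bounded measurable $\beta:[0,1]\to[0,\infty)$, let
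\begin{equation}
S_{T',A'}(\zeta,\beta)=\cI^w_{T'}(\zeta,p)+\cI^z_{A'}(\zeta)-\frac12\int_0^1\zeta(s)\,d\big(s\,p(s)\big),\qquad p'(s)=\frac{\beta(s)}{\big(\chi+\int_s^1\zeta\big)^2}.
\end{equation}
For $B>0$ and $n\ge1$, let
\begin{equation}
\cP_N(B,n)=\min_{(T_i),(A_k)}\ \max_{i,k}\ \sup_{0\le\beta\le B}\ \inf_{\zeta\in\cM}\ S_{T_i,A_k}(\zeta,\beta),
\label{formula}
\end{equation}
where the minimum is over partitions of $T$ and of $A$ into at most $n$ pieces.
\end{definition}

For $\zeta\equiv1$ the terms containing $p$ cancel, and $S_{T,A}=N^{-1}\log\E\cZ$ is the annealed free energy.

\begin{theorem}
\label{main}
For every $\alpha\ge1$ and $\chi\in(0,1]$,
\[
\lim_{B\to\infty}\ \limsup_{n\to\infty}\ \limsup_{N\to\infty}\ \sup_{M,\rho,\nu}\ \big|\phi_N-\cP_N(B,n)\big|=0,
\]
where $M,\rho,\nu$ are as above. When $\rho$ is uniform on $\{\pm1\}^N$, the same holds with $T$ left unsplit in \eqref{formula}.
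\end{theorem}

From now on $C$ denotes constants that depend only on $\alpha$ and $\chi$. The next corollary removes the penalty. In it, $\cP^\chi_N$ stands for \eqref{formula} with $B$ and then $n$ large enough, depending only on $\alpha$ and $\chi$.

\begin{corollary}
\label{cor}
Let $M\le\alpha N$. There is a constant $c(\alpha)$ such that the following hold for each $\chi\in(0,1]$ and all large $N$.
\begin{enumerate}
\item Let $T$ be any nonempty subset of the sphere of radius $\sqrt N$, and $A$ any nonempty subset of the ball of radius $\alpha\sqrt N$. Let $\rho,\nu$ be uniform on maximal $\sqrt{\chi N}$-separated subsets of $T,A$. Then
\[
\Big|\frac1N\E\,\dist(XT,A)^2+2\chi\cP^\chi_N\Big|\le c(\alpha)\sqrt\chi .
\]
\item Let $u:\R^M\to\R$ be $\alpha\sqrt N$-Lipschitz and let $\rho$ be as in the theorem. Let $e^{Nc_\chi}$ be the mass of the measure $(2\pi\chi)^{-M/2}e^{u(z)}dz$ on the ball of radius $5\alpha\sqrt N$. Let $\nu$ be a sufficiently fine discretization of this measure, normalized. Then
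\[
\Big|\frac1N\E\log\int e^{u(Xw)}\rho(dw)-c_\chi-\cP^\chi_N\Big|\le c(\alpha)\sqrt\chi .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case the two nets have logarithmic size $O_\alpha(N\log(2/\chi))$. So $-2\chi\log\cZ$ is the squared distance for the nets, up to $O_\alpha(N\chi\log(2/\chi))$. Passing to the nets changes the distance by at most $(1+\|X\|_\op)\sqrt{\chi N}$.

In the second case let $Z$ be standard Gaussian in $\R^M$ and $|x|\le3\sqrt{\alpha N}$. The expectation of $e^{u(x+\sqrt\chi Z)}$ over the event $|x+\sqrt\chi Z|\le5\alpha\sqrt N$ is $\exp(u(x)+O_\alpha(\sqrt\chi N))$. The event $\|X\|_\op>3\sqrt\alpha$ contributes $o(1)$. Apply the theorem with $5\alpha$ in place of $\alpha$.
\end{proof}

The distance in the first part is a $1$-Lipschitz function of $\sqrt NX$, so its fluctuations are $O(1)$. For the free energy, Jensen's inequality gives $-C\le\phi_N\le0$. The squared gradient of $\log\cZ$ with respect to $\sqrt NX$ is at most $2/\chi$ times the Gibbs average of the penalty, and this average is at most $-\log\cZ$. Hence
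\begin{equation}
\sqrt{-\log\cZ}\ \text{ is a }(2\chi)^{-1/2}\text{-Lipschitz function of }\sqrt NX .
\label{lipZ}
\end{equation}

It suffices to prove the theorem along an arbitrary sequence of models, and we pass to subsequences freely.

\subsection{Planted states}

Fix $\delta\in(0,1/2)$ and $\zeta_0\in(0,\chi/4]$. Put $J=\lceil576\chi^{-6}\rceil$, $r_0=(1-\delta)/J$ and $t_j=jr_0$. At stage $j<J$ we have $j$ standard Gaussian matrices $\omega=(G_1,\dots,G_j)$, and we write $X_\omega=\sqrt{r_0/N}\sum_{i\le j}G_i$. Under the \emph{reference law}, the following are independent: $\omega$, a pair $(w,z)\sim\rho\otimes\nu$, another standard Gaussian matrix $G$, and Brownian motions $W$ in $\R^M$ and $\hat W$ in $\R^N$ on $[0,1]$. Let $\cG_s$ be generated by $\omega$, $G$ and the two paths up to time $s$.

A \emph{state} at stage $j$ is a sequence of laws $\pi=\pi_N$ of $(\omega,w,z)$ with two properties. The relative entropy with respect to the reference law is $O(N)$, and $\|G_i\|_\op\le C_i\sqrt N$ almost surely. The constants $C_i\ge2+\sqrt\alpha$ depend only on $\alpha,\chi$ and are fixed after Lemma~\ref{basic}. A \emph{part} of $\pi$ is a state $\pi'\le L\pi$, with $L$ independent of $N$.

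A \emph{parameter} is a quadruple $\theta=(\tau,\zeta,q,p)$ such that:
\begin{itemize}
\item $\tau\in[0,r_0]$, and $\zeta\in\cM$ is Lipschitz with $\zeta(0)\ge\zeta_0$ and $\zeta(1)=1$;
\item $q$ and $p$ vanish at $0$, are Lipschitz with derivatives bounded away from zero, and $q(1)=1-t_j-\tau$.
\end{itemize}
We set $\zeta(0^-)=\zeta_0$. The resulting atom of $d\zeta$ at $0$ is included only in integrals written $\int_{[0,s]}$. Let $\kappa=-d(1/\zeta)$, a positive measure on $[0,1]$ of mass $1/\zeta_0-1$, atom included. Define
\begin{gather*}
y_s=\int_0^s\sqrt{q'}\,dW,\qquad h_s=\int_0^s\sqrt{p'}\,d\hat W,\qquad x=z-X_\omega w-\sqrt{\tau/N}\,Gw,\\
H=w\cdot h_1-\frac N2p(1)-\frac{|x-y_1|^2}{2\chi}.
\end{gather*}
For a law $\bP$ of all these variables, let $k_\infty$ be its relative entropy with respect to the reference law, and $k_s$ that of its restriction to $\cG_s$. Put
\begin{equation}
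\cJ_\theta(\bP)=\E_\bP H-k_\infty-\int k_s\,\kappa(ds),\qquad F_\pi(\theta)=\frac1N\max\big\{\cJ_\theta(\bP):\ (\omega,w,z)\sim\pi\big\}.
\label{defF}
\end{equation}
The value of $F_\pi$ is unchanged by a common change of time in $\zeta,q,p$. The following lemma is proved in Section~\ref{sec:optimal}.

\begin{lemma}
\label{basic}
Let $\pi$ be a state and $\theta$ a parameter.
\begin{enumerate}
\item There is a function $U_\theta(\omega,w,z)$ with $\E_\pi|U_\theta|=O(N)$ such that, for every $L\ge1$ and every law $\pi'\le L\pi$,
\begin{equation}
\E_{\pi'}U_\theta-\zeta_0^{-1}\log L\le NF_{\pi'}(\theta)\le\E_{\pi'}U_\theta .
\label{local}
\end{equation}
\item $F_\pi$ is nonincreasing in $p$, and
\begin{equation}
|F_\pi(\theta)-F_\pi(\tilde\theta)|\le C\big(|\tau-\tilde\tau|+\|q-\tilde q\|_\infty+\|p-\tilde p\|_\infty+(1+p(1))\|\zeta-\tilde\zeta\|_\infty\big).
\label{lipF}
\end{equation}
\item Under the optimal law, $\|G\|_\op$ has $L^4$ norm at most $C\sqrt N$, and $\E|y_1|^2\le Cq(1)N$.
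\end{enumerate}
\end{lemma}

We take $C_{j+1}$ at least twice the constant of part 3 at stage $j$. Since $J$ depends only on $\chi$, all these constants depend only on $\alpha$ and $\chi$.

\begin{definition}
A state $\pi$ is \emph{homogeneous} if there is a function $F$ such that $F_{\pi'}(\theta)\to F(\theta)$ for every part $\pi'$ and every parameter $\theta$.
\end{definition}

\begin{lemma}
\label{select}
Along a subsequence, every state $\pi$ can be made homogeneous by conditioning on events of probability $e^{-o(N)}$. If $\liminf F_{\pi'}(\theta)\ge f$ for every part $\pi'$ of $\pi$, then the new state has $F(\theta)\ge f$. Finitely many states that are marginals of one law can be made homogeneous by a single conditioning of that law.
\end{lemma}

\begin{proof}
Let $(\theta_i)$ be a uniformly dense sequence of parameters. The variables $U_{\theta_i}/N$ are tight, so we may assume that they converge jointly in law. Choose a point $(f_i)$ in the support of the limit. For each fixed $m$, the event
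\[
E_m=\{|U_{\theta_i}/N-f_i|<1/m\text{ for all }i\le m\}
\]
has probability bounded away from zero. Condition on $E_{m(N)}$, where $m(N)\to\infty$ slowly. By \eqref{local}, every part of the new state has limit $f_i$ at $\theta_i$, and \eqref{lipF} extends the convergence to all $\theta$. The parts $\pi(\cdot\,|E_m)$ have values close to this limit when $m$ is large, which gives the second claim. For several marginals, include all their functions $U_{\theta_i}$ in the list.
\end{proof}

We now define the quantity that the interpolation preserves. It involves a sign $\varsigma=\pm1$ and positive constants $\eta,\bar B,\varepsilon,K$. Put
\[
c_*=\frac1\delta+\frac{20}{\chi^3},\qquad e_t=e^{-\varsigma c_*t},\qquad\eta_t=\eta e_t .
\]
For $t\in[0,1-\delta]$ write $b=1-t$ and $\Lambda(s)=\chi+b\int_s^1\zeta$, so that $\chi\le\Lambda\le2$. Let $\cM_t$ be the set of Lipschitz $\zeta\in\cM$ with $\zeta(1)=1$ and
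\begin{equation}
\zeta(0)\ge\zeta_0,\qquad\frac{\zeta(0)}{\Lambda(0)^2}\le\frac{2\zeta_0e^{c_*}}{\chi^2}\,e_t,\qquad\frac{\zeta'}{\Lambda^2}+\frac{2b\zeta^2}{\Lambda^3}\le Ke_t\quad\text{a.e.}
\label{class}
\end{equation}
For a homogeneous state at stage $j$ and $t\in[t_j,t_{j+1}]$, define
\begin{align}
\Psi(t,\zeta,\beta)&=F(t-t_j,\zeta,q,p)+\frac12\int_0^1s\,p(s)\,d\zeta(s)-\eta_t\,b\int_0^1\beta,\qquad q(s)=bs,\quad p'=\frac{b\beta}{\Lambda^2},\label{Psi}\\
V(t)&=\max_{\varepsilon\le\beta\le\bar B}\ \min_{\zeta\in\cM_t}\ \Psi(t,\zeta,\beta).\nonumber
\end{align}
The constants are chosen in this order: $\delta$ small, $\eta$ small, $\bar B$ large, $\varepsilon$ small, $K$ large, $\zeta_0$ small. Each depends on $\alpha,\chi$ and on the earlier ones, but not on the model or the state. The next two propositions are proved in Section~\ref{sec:interp}.

\begin{prop}
\label{conserve}
With the constants chosen in this order, every homogeneous state at stage $j$ satisfies
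\[
\varsigma\big(V(t_{j+1})-V(t_j)\big)\ge-\delta r_0 .
\]
\end{prop}

\begin{prop}
\label{extend}
For every homogeneous state at stage $j\le J-2$, there is a homogeneous state at stage $j+1$ whose value $V(t_{j+1})$ is at least as large.
\end{prop}

We will use one particular order parameter. Let $\zeta_1$ increase linearly from $\zeta_0$ to $1$ on $[0,s_1]$, where $s_1=\eta e^{-c_*}\chi^2$, and equal $1$ afterwards. For large $K$ it satisfies the two upper bounds in \eqref{class} strictly. Write $F_1(t)$ for the value of $F$ at $\zeta=\zeta_1$, $q(s)=bs$ and $p=0$, defined by continuity. Since $F$ is nonincreasing in $p$, and $\int sp\,d\zeta_1\le s_1\chi^{-2}b\int\beta$, we have
\begin{equation}
\Psi(t,\zeta_1,\beta)\le F_1(t)-\frac12\eta_t\,b\int_0^1\beta .
\label{zeta1}
\end{equation}

\subsection{Upper bound}

Take $\varsigma=-1$. Fix $n$ and any partitions of $T$ and $A$ into at most $n$ pieces. Assume that $\phi_N\to\phi$. Write
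\[
X=\sqrt{r_0/N}\sum_{i\le J}G_i+\sqrt{\delta/N}\,G_{J+1},
\]
and sample $(w,z)$ from the Gibbs measure. By \eqref{lipZ}, there is a pair of pieces $(T',A')$ for which the following event has probability at least $1/(2n^2)$:
\[
(w,z)\in T'\times A',\qquad|\log\cZ-N\phi_N|\le N^{2/3},\qquad\max_i\|G_i\|_\op\le(2+\sqrt\alpha)\sqrt N .
\]
Condition on this event. Then use Lemma~\ref{select} to make the laws of $(G_1,\dots,G_j,w,z)$ homogeneous for all $j<J$. Let $V_j$ be the value function of the $j$th of these states.

Under the conditioned law, the matrices have relative entropy $o(N)$. The total relative entropy is at most $-\E|Xw-z|^2/(2\chi)-N\phi+o(N)$. In \eqref{defF} at the last stage, use this law with $G=G_J$ and independent Brownian motions. Taking $\beta=\varepsilon$ gives
\[
V_{J-1}(1-\delta)\ge\phi-C\sqrt\delta .
\]
At time $t_{j+1}$, the maximum \eqref{defF} for stage $j+1$ is the maximum for stage $j$ with the joint law of $(\omega,G,w,z)$ also prescribed. Hence $V_j(t_{j+1})\ge V_{j+1}(t_{j+1})$. Proposition~\ref{conserve} now gives $V_0(0)\ge\phi-C\sqrt\delta$.

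At $t=0$ the two sides do not interact. Maximizing $\cJ_\theta$ over all laws supported on $T'\times A'$ gives $N(\cI^w_{T'}+\cI^z_{A'}-p(1)/2)$, by \eqref{gibbs} below. So there is $\beta\le\bar B$ such that
\[
\min_{\zeta\in\cM_0}S_{T',A'}(\zeta,\beta)\ge\phi-C\sqrt\delta-o(1).
\]
By Appendix~\ref{app:ibp}, $S_{T',A'}(\cdot,\beta)$ is Lipschitz on $\cM$ for the $L^1$ norm, with a constant depending only on $\alpha,\chi,\bar B$. When $K$ is large and $\zeta_0$ is small, every element of $\cM$ is as close to $\cM_0$ in $L^1$ as we wish. We may therefore replace $\cM_0$ by $\cM$. This proves
\begin{equation}
\phi_N\le\cP_N(B,n)+C\sqrt\delta+o(1)\qquad\text{for all }B\ge\bar B\text{ and all fixed }n .
\label{upper}
\end{equation}

\subsection{Lower bound}

Fix $B\ge1$. Take $\varsigma=+1$, $\eta\le\delta/B$ and $\bar B\ge B$. Among the parameters that occur in \eqref{Psi} at $t=0$, choose a finite net $\theta_1,\dots,\theta_m$ with error at most $\delta$ in \eqref{lipF}. Put $\delta'=\delta/(5m)$.

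We first construct the partitions. For a law $\rho'$ on $T$, let $\psi_i(\rho')$ be the maximum of
\[
\frac1N\Big(\E\,w\cdot h_1-k_\infty-\int k_s\,\kappa(ds)\Big)
\]
at the parameter $\theta_i$, over laws of $(w,\hat W)$ with $w\sim\rho'$. By \eqref{gibbs}, $\psi_i$ is an infimum of affine functions. Its maximum over laws supported on $T'$ is $\cI^w_{T'}$ evaluated at $\theta_i$, which we denote by $I_i(T')$. Call $T'$ \emph{good} if a single law $\rho'$ on $T'$ satisfies $\psi_i(\rho')\ge I_i(T')-\delta'$ for every $i$.

Suppose that $T'$ is not good. Then the compact convex sets $\mathcal K_i=\{\psi_i\ge I_i(T')-\delta'\}$ of laws on $T'$ have no common point. Separate their product from the diagonal and add constants. This gives functions $u_i$ on $T'$ with $\sum_iu_i=0$ and $\int u_i\,d\rho'<0$ for all $\rho'\in\mathcal K_i$. The sets $\{u_i\ge0\}$ cover $T'$, and the $i$th one supports no law of $\mathcal K_i$. So $T'$ splits into at most $m$ pieces, on each of which some $I_i$ has dropped by $\delta'$.

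Repeat this until every piece is good or has $\rho$-measure at most $e^{-C_0N}$, where $-C_0$ is a lower bound for $\phi_N$. No $I_i$ increases under splitting, and $I_i(T')-N^{-1}\log\rho(T')$ is bounded. So the process ends with a number of pieces that is bounded independently of $N$ and of the model. Do the same for $A$, and let $n$ bound both numbers. If $\rho$ is uniform on the cube, then $\rho$ maximizes every $\psi_i$ by symmetry and concavity, and $T$ is not split.

Let $(T',A')$ attain the maximum in \eqref{formula} for these partitions. If one of the two pieces is not good, the choice $\zeta\equiv1$ gives $\cP_N(B,n)\le-C_0\le\phi_N$, and we are done. Otherwise let $\pi=\rho'\otimes\nu'$ be the product of the two laws that make them good. Put $f_i=\cI^w_{T'}+\cI^z_{A'}-p(1)/2$, evaluated at $\theta_i$. We may assume that both pieces have measure at least $e^{-C_0N}$, so that the $f_i$ are bounded and converge, and $\pi$ is a state.

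We have $F_\pi(\theta_i)\ge f_i-2\delta'$, while $F_{\pi'}(\theta_i)\le f_i$ for every law $\pi'$ on $T'\times A'$. By \eqref{local}, the variable $f_i-U_{\theta_i}/N$ has mean at most $2\delta'$, and its negative part has mean $O(1/N)$. By Markov's inequality, with probability at least $1/2$ all $m$ of these variables are at most $\delta$. Condition on this event and apply Lemma~\ref{select}. We obtain a homogeneous state with $F(\theta_i)\ge\lim f_i-\delta$ for every $i$. Take a nearly optimal $\beta$ in \eqref{formula}, replace it by $\max(\beta,\varepsilon)$, and pass to a weak limit. This gives
\[
V(0)\ge\limsup\cP_N(B,n)-C\delta .
\]
Applying Propositions~\ref{conserve} and~\ref{extend} alternately, and then \eqref{zeta1}, we reach a state at the last stage with
\[
F_1(1-\delta)\ge V(1-\delta)\ge\limsup\cP_N(B,n)-C\delta .
\]

It remains to bound $F_1(1-\delta)$. Under the corresponding optimal law, let $X$ be the sum of $X_\omega+\sqrt{r_0/N}\,G$ and an independent Gaussian matrix of variance $\delta/N$. Let $k$ be the relative entropy of the law of $X$. By part 3 of Lemma~\ref{basic}, replacing $|x-y_1|^2$ by $|z-Xw|^2$ changes the expectation by at most $C\sqrt\delta N$. The Gibbs variational principle then bounds $\cJ_\theta$ by
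\[
\E_\bP\log\cZ-k/\zeta_0+C\sqrt\delta N .
\]
By \eqref{lipZ} and the Gaussian transport inequality, $\E_\bP\log\cZ\le N\phi_N+C\sqrt{Nk}$. Maximizing over $k$ gives $F_1(1-\delta)\le\lim\phi_N+C(\sqrt\delta+\zeta_0)$. Therefore
\[
\cP_N(B,n)\le\phi_N+C\sqrt\delta+o(1),
\]
and this persists for larger $n$. Together with \eqref{upper}, this proves Theorem~\ref{main}. \qed

\section{Structure of the optimal planted law}
\label{sec:structure}

\subsection{The optimal law}
\label{sec:optimal}

Let $U(\omega,w,z)$ be a function equal to $+\infty$ off the support of $\pi$. Put $\Phi_1=\log\iint e^{H-U}d\rho\,d\nu$. For $s<1$, let $\Phi_s$ be the solution of
\begin{equation}
\partial_s\Phi+\tfrac12q'\big(\Delta_y\Phi+\zeta|\nabla_y\Phi|^2\big)+\tfrac12p'\big(\Delta_h\Phi+\zeta|\nabla_h\Phi|^2\big)=0
\label{pde}
\end{equation}
with this terminal value, evaluated at $(\omega,G,y_s,h_s)$. Let $\mathcal F_U(\theta)=\zeta_0^{-1}\log\E\,e^{\zeta_0\Phi_0}$ under the reference law. By It\^o's formula there is a law $\bP$ whose log densities, on $\cG_s$ and on all the variables, are
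\begin{equation}
\ell_s=\zeta(s)\Phi_s-\int_{[0,s]}\Phi\,d\zeta-\zeta_0\mathcal F_U,\qquad\ell_\infty=H-U-\int_{[0,1]}\Phi\,d\zeta-\zeta_0\mathcal F_U .
\label{density}
\end{equation}
Since $d\ell_s=\zeta\,d\Phi_s$, integration by parts gives $H=U+\mathcal F_U+\ell_\infty+\int\ell_s\,\kappa(ds)$. Hence, for any other law $\bP'$,
\begin{equation}
\cJ_\theta(\bP')=\mathcal F_U(\theta)+\E_{\bP'}U-\KL(\bP'\|\bP)-\int\KL_{\cG_s}(\bP'\|\bP)\,\kappa(ds).
\label{gibbs}
\end{equation}

We can choose $U$ so that $\bP$ has marginal $\pi$. Indeed, for fixed $\omega$, the quantity $\zeta_0^{-1}\log\E_Ge^{\zeta_0\Phi_0}$ is a smooth convex function of the finite vector $-U(\omega,\cdot)$. It differs by a bounded amount from the largest coordinate, and its gradient is the conditional law of $(w,z)$. So the gradient takes every value in the open simplex. Adding a function of $\omega$ to $U$ then fits the law of $\omega$ and makes $\mathcal F_U(\theta)=0$. Call this function $U_\theta$. By \eqref{gibbs}, $\bP$ is the optimal law in \eqref{defF}.

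Write $v=(x-y_1)/\chi$, $v_s=\E_\bP[v|\cG_s]=\nabla_y\Phi_s$ and $m_s=\E_\bP[w|\cG_s]=\nabla_h\Phi_s$. Under $\bP$,
\[
dy=\sqrt{q'}\,d\mathsf B+\zeta v_s\,dq,\qquad dh=\sqrt{p'}\,d\hat{\mathsf B}+\zeta m_s\,dp,
\]
where $(\mathsf B,\hat{\mathsf B})$ is a Brownian motion. The overlaps are the nondecreasing functions
\[
R_N(s)=\frac{\E|m_s|^2}N,\qquad P_N(s)=\frac{\E|v_s|^2}N,\qquad\Theta_N(s)=\frac{\E\big|\E[v\otimes w|\cG_s]\big|^2}{N^2}.
\]
Here and below, $|\cdot|$ is the Hilbert--Schmidt norm on matrices. Gaussian integration by parts (Appendix~\ref{app:ibp}) shows that, at fixed $U$ and $\zeta$, a variation $(\dot\tau,\dot q,\dot p)$ of the parameter gives
\begin{equation}
\frac1N\dot{\mathcal F}_U=-\frac{\dot\tau}2\int_{[0,1]}\Theta_N\,d\zeta-\frac12\int_0^1\big(P_N\,\dot q+R_N\,\dot p\big)\,d\zeta .
\label{deriv}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{basic}]
Independent noise gives $\cJ_\theta\ge-O(N)$. The entropy inequality gives $\E H\le k_\infty/2+O(N)$. So the optimal law has $k_\infty=O(N)$. The identity preceding \eqref{gibbs} then shows that $\E_\pi|U_\theta|=O(N)$. The upper bound in \eqref{local} follows from \eqref{gibbs}. For the lower bound, take $\bP'$ to be $\bP$ reweighted by $d\pi'/d\pi$.

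The following estimates hold for any $U$, conditionally on $\omega$. By \eqref{vformula} in Appendix~\ref{app:control},
\[
\|v\|_{L^4}\le\frac2\chi\Big\|x-\int_0^1\sqrt{q'}\,d\mathsf B\Big\|_{L^4}\le\frac2\chi\Big(C\sqrt N+\big\|\,\|G\|_\op\big\|_{L^4}\Big).
\]
The law of $G$ has density proportional to $e^{\zeta_0\Phi_0}$, which is bounded in $G$, and $|\nabla_G\Phi_0|\le\E[|v|\,|\cG_0]$. By F\"ollmer's representation \cite{Lehec}, $G$ is a standard Gaussian matrix plus an average of conditional expectations of $\zeta_0\nabla_G\Phi_0$. So the $L^4$ norm of $\|G\|_\op$ is at most $C\sqrt N+\zeta_0\|v\|_{L^4}$. As $\zeta_0\le\chi/4$, we conclude that
\begin{equation}
\|v\|_{L^4}+\big\|\,\|G\|_\op\big\|_{L^4}\le C\sqrt N .
\label{moments}
\end{equation}
This gives part 3, and shows that $R_N,P_N,\Theta_N\le C$. By \eqref{deriv} and \eqref{derivzeta}, part 2 holds for $\mathcal F_U/N$, uniformly in $U$. It passes to $F_\pi$ because $NF_\pi=\min_U(\mathcal F_U+\E_\pi U)$.
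\end{proof}

Applying \eqref{vformula} from time $s$ onwards also gives the pointwise bound
\begin{equation}
|\nabla_{G,y,h}\Phi_s|\le C\big(\sqrt N+\|G\|_\op+|y_s|\big).
\label{gradient}
\end{equation}

\subsection{Log-concavity given the configuration}

Let $\xi=(G,W,\hat W)$, and let $\|\cdot\|$ be the Cameron--Martin norm.

\begin{lemma}
\label{logconcave}
Let $\bP$ be optimal for $\pi$, and let $\bP'$ also have marginal $\pi$. There is a coupling of the two laws under which $(\omega,w,z)$ is the same and
\[
\E\|\xi-\xi'\|^2\le16\chi^{-2}\,\KL(\bP'\|\bP).
\]
\end{lemma}

\begin{proof}
By \eqref{density}, given $(\omega,w,z)$ the law of $\xi$ has density proportional to $\exp(H-\int_{[0,1]}\Phi\,d\zeta)$ with respect to the Gaussian law. We bound the Hessian of its potential, including the Gaussian part, in a direction $(\dot G,\dot W,\dot{\hat W})$. Let $\dot y$ be the induced variation of $y$, so that $|\dot y_s|\le\|\dot W\|$. The variation of $x$ has norm at most $a=\sqrt\tau|\dot G|$. In this proof $\Lambda(s)=\chi+\int_s^1\zeta\,dq$ and $g=1/\Lambda$.

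By the control representation of \eqref{pde}, $\Phi_s$ is a supremum over the future drifts of $y$ and $h$ and over the final law of $(w,z)$. Optimize the drift of $y$ by \eqref{control}, keeping the other two choices fixed. The result is affine in $h$. It depends on $(G,y)$ only through $-\frac12\cE_g(Y)$, where $Y=x-y_s-\int_s^1\sqrt{q'}\,d\mathsf B$ and the form $\cE_g$ is taken on $[s,1]$. Since $g\le1/\chi$, each of these functions, and hence their supremum, satisfies
\[
{\rm Hess}\,\Phi_s\ge-g(s)|\dot y_s|^2-\big(2a\|\dot W\|+a^2\big)/\chi .
\]
Also $-{\rm Hess}\,H\ge(|\dot y_1|^2-2a\|\dot W\|)/\chi$. The measure $d\zeta$ is positive with mass at most one. So the Hessian of the potential is at least
\[
|\dot G|^2+\|\dot{\hat W}\|^2+\Big[\|\dot W\|^2+\frac{|\dot y_1|^2}\chi-\int_0^1g|\dot y|^2d\zeta\Big]-\frac{4a\|\dot W\|+a^2}\chi .
\]

Write $\dot y=\Lambda\psi$, and let a prime denote $d/dq$ in this paragraph. Since $\Lambda'=-\zeta$,
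\[
|\dot y'|^2=\Lambda^2|\psi'|^2-\zeta\,(\Lambda|\psi|^2)' .
\]
Integrate, using $\psi(0)=0$, $\zeta(1)=1$ and $\Lambda(1)=\chi$. The bracket above equals $\int\Lambda^2|\psi'|^2dq$. Moreover $\dot y'=\Lambda\psi'-\zeta\psi$ and $\sup|\psi|\le\chi^{-1}\|\Lambda\psi'\|_{L^2(dq)}$. So the bracket is at least $\chi^2\|\dot W\|^2/4$.

Since $\sqrt\tau\le\chi^3/24$, the last term of the Hessian bound is at most $(\chi^2/8)(\|\dot W\|^2+|\dot G|^2)$. The conditional law is therefore strongly log-concave with constant $\chi^2/8$. In finite dimension, a law that is strongly log-concave with constant $c$ satisfies $W_2^2\le(2/c)\KL$; see \cite{OV}.

To pass to path space, expand $\xi$ in an orthonormal basis. Given the coordinates beyond the $n$th, the law of the first $k$ coordinates is strongly log-concave with the same constant, by Pr\'ekopa's theorem \cite{Prekopa}. The tail $\sigma$-field is trivial, so this law converges to the marginal as $n\to\infty$. Apply the transport inequality to the marginals and let $k\to\infty$. Finally, average over $(\omega,w,z)$.
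\end{proof}

\subsection{Differentiability and concentration of the overlaps}

Call a path $\lambda\mapsto\theta_\lambda$, $\lambda\ge0$, \emph{smooth} if the following are $C^2$ in $\lambda$: $\sqrt\tau$, the functions $\sqrt{q'}$ and $\sqrt{p'}$ in the uniform norm, and $\kappa$ in total variation. Write $\cJ_\lambda=\cJ_{\theta_\lambda}$, and let $\dot\cJ(\bP')$ be the derivative at $\lambda=0$ for a fixed law $\bP'$. If $k_\infty(\bP')=O(N)$, the first two derivatives of $\cJ_\lambda(\bP')$ are $O(N)$.

\begin{lemma}
\label{smooth}
Let $\pi$ be homogeneous, $\theta_\lambda$ a smooth path, and $\bP$ the optimal law at $\theta_0$. There is a number $\dot F$ such that
\[
F(\theta_\lambda)=F(\theta_0)+\lambda\dot F+O(\lambda^{3/2}),
\]
with an error that is uniform over paths with uniform bounds. Moreover, for every fixed $L$ and all laws $\bP'\le L\bP$,
\[
\cJ_0(\bP')/N\to F(\theta_0),\qquad\dot\cJ(\bP')/N\to\dot F .
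\]
\end{lemma}

\begin{proof}
Let $\bP_\lambda$ be optimal at $\theta_\lambda$. Testing each of the two problems with the optimizer of the other gives
\[
\lambda\dot\cJ(\bP)-O(\lambda^2N)\le N\big(F_\pi(\theta_\lambda)-F_\pi(\theta_0)\big)\le\lambda\dot\cJ(\bP_\lambda)+O(\lambda^2N).
\]
It also gives $\cJ_0(\bP_\lambda)\ge\cJ_0(\bP)-O(\lambda N)$. So $\KL(\bP_\lambda\|\bP)=O(\lambda N)$, by \eqref{gibbs}. Couple the two laws by Lemma~\ref{logconcave}.

We have $\dot\cJ=\E\dot H-\int k_s\,\dot\kappa(ds)$, and
\[
k_s(\bP_\lambda)-k_s(\bP)=\KL_{\cG_s}(\bP_\lambda\|\bP)+\E_{\bP_\lambda}\ell_s-\E_\bP\ell_s .
\]
For fixed $(\omega,w,z)$, the gradients of $\dot H$ and $\ell_s$ in $\xi$ have $L^2$ norm $O(\sqrt N)$ along the segments of the coupling. For the quadratic function $\dot H$ this is immediate, and for $\ell_s$ it follows from \eqref{gradient}. Hence $\dot\cJ(\bP_\lambda)-\dot\cJ(\bP)=O(\sqrt\lambda N)$. Letting $N\to\infty$ proves the expansion, with $\dot F=\lim\dot\cJ(\bP)/N$.

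Now let $\bP'\le L\bP$. Its marginal $\pi'$ is a part of $\pi$. By \eqref{gibbs} and \eqref{local}, $\cJ_0(\bP')=NF_{\pi'}(\theta_0)+O(1)$. Also $\cJ_\lambda(\bP')\le NF_{\pi'}(\theta_\lambda)$. Homogeneity gives the first limit, and $\limsup\dot\cJ(\bP')/N\le\dot F$.

For the reverse inequality, write $\bP=a\bP'+(1-a)\bP''$ with $a=1/(2L)$, so that $\bP''\le2\bP$. Relative entropy is affine under this mixture up to $\log2$. Thus
\[
\dot\cJ(\bP)=a\dot\cJ(\bP')+(1-a)\dot\cJ(\bP'')+O(1),
\]
and the upper bound for $\bP''$ gives the lower bound for $\bP'$.
\end{proof}

\begin{lemma}
\label{expand}
Let $\pi$ be homogeneous, and let $\theta^*$ be a parameter with $0<\tau^*<r_0$. There are nondecreasing functions $R:[0,1]\to[0,1]$ and $P:[0,1]\to[0,C]$ with the following property. Let $\theta$ and $\tilde\theta$ depend on $r$, share the same $\zeta$, and converge uniformly to $\theta^*$ as $r\to0$. Assume that $\zeta',q',p',1/q',1/p'$ stay bounded for both, and that the differences $\Delta\tau,\Delta q,\Delta p$ from $\theta$ to $\tilde\theta$ are uniformly $O(r)$. Then
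\begin{equation}
\Big|F(\tilde\theta)-F(\theta)+\frac12\int_0^1\big(RP\,\Delta\tau+P\,\Delta q+R\,\Delta p\big)\,d\zeta\Big|\le C\zeta^*(0)|\Delta\tau|+o(r).
\label{HJ}
\end{equation}
\end{lemma}

\begin{proof}
Let $R,P,\Theta$ be subsequential pointwise limits of the overlaps at $\theta^*$. At fixed $\zeta$, the derivative $\dot F$ of Lemma~\ref{smooth} is given by \eqref{deriv} with these limits. We first show that $\Theta=RP$ for $d\zeta^*$-almost every $s$.

\emph{Concentration of $|m_s|^2$.} Let $E\in\cG_{s_0}$ have probability bounded away from zero, and put $R^E_N(s)=\E[|m_s|^2|E]/N$. Apply Lemma~\ref{smooth} to $\bP(\cdot\,|E)$ and to variations of $p'$ supported after $s_0$. By \eqref{ibpw},
\[
\int_s^1(R^E_N-R_N)\,d\zeta^*\to0\qquad\text{for all }s\ge s_0 .
\]
For $d\zeta^*$-almost every $s_0$, the function $R$ is continuous at $s_0$ and $\zeta^*(s)>\zeta^*(s_0)$ for all $s>s_0$. Since $R^E_N$ is nondecreasing after $s_0$, averaging over a short interval gives $\limsup R^E_N(s_0)\le R(s_0)$. This holds for every such $E$, and the mean of $|m_{s_0}|^2/N$ tends to $R(s_0)$. So $|m_{s_0}|^2/N\to R(s_0)$ in probability.

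\emph{Factorization.} Differentiating \eqref{pde} twice gives
\[
\nabla_h^2\Phi_s=\E\Big[\Cov(w|\cG_1)+\int_s^1\zeta\,d\langle m\rangle\,\Big|\,\cG_s\Big]\succeq\zeta_0\,\Cov(w|\cG_s).
\]
The quadratic variation of $m$ gives $\E\int|\nabla_h^2\Phi_s|^2dp\le N$. Hence $\int\E\|\Cov(w|\cG_s)\|_\op^2\,ds=O(N)$. Moreover
\[
\big|\E[v\otimes w|\cG_s]-v_s\otimes m_s\big|^2\le\E\big[|v|^2\big|\cG_s\big]\,\|\Cov(w|\cG_s)\|_\op .
\]
By \eqref{moments}, the right side has expectation $O(N^{3/2})$ after integration in $s$. Combining this with the concentration of $|m_s|^2$, and using \eqref{moments} again, we get $\Theta=RP$ for $d\zeta^*$-almost every $s$. The atom at zero in \eqref{deriv} contributes at most $C\zeta^*(0)|\dot\tau|$.

\emph{Continuity.} The function $F$ is continuous and the error in Lemma~\ref{smooth} is uniform. So the derivative in each fixed smooth direction converges as $\theta\to\theta^*$. Varying $p$ and $q$ shows that the measures $R_\theta\,d\zeta$ and $P_\theta\,d\zeta$ converge weakly to $R\,d\zeta^*$ and $P\,d\zeta^*$. Varying $\tau$ then shows that $\int_{[0,1]}\Theta_\theta\,d\zeta$ converges. The overlaps are monotone, and the densities $\zeta'$ are bounded and converge weakly. Helly's theorem therefore gives
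\[
\int\big(|R_\theta-R|+|P_\theta-P|\big)\,d\zeta\to0 .
\]
Integrating \eqref{deriv} along the segment from $\theta$ to $\tilde\theta$ proves \eqref{HJ}.
\end{proof}

\section{Interpolation calculation}
\label{sec:interp}

\subsection{Convexity}

Fix $t$, and describe $\zeta$ by $g=1/\Lambda$, so that $g'=b\zeta g^2$. The set $\cM_t$ becomes
\[
g(1)=\frac1\chi,\quad g'(1)=\frac b{\chi^2},\quad b\zeta_0\,g(0)^2\le g'(0)\le\frac{2b\zeta_0e^{c_*}e_t}{\chi^2},\quad\frac{2g'^2}g\le g''\le bKe_t .
\]
This is a compact convex set of positive functions $g$. The choice $p'=b\beta g^2$ in \eqref{Psi} is made for the following reason.

\begin{lemma}
\label{convex}
For every state and every $N$, define $\Psi$ by \eqref{Psi} with $F_\pi$ in place of $F$. For fixed $t$ and $\beta$, the function $\Psi-\frac\chi2\int\beta g^2$ is convex in $g$.
\end{lemma}

\begin{proof}
Consider filtered spaces carrying a Brownian motion $(\mathsf B,\hat{\mathsf B})$, variables $(\omega,G)$ known at time $0$, and a pair $(w,z)$ with $(\omega,w,z)\sim\pi$. For adapted controls $a,\hat a$, let
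\[
dy=\sqrt b\,d\mathsf B+\zeta a\,dq,\qquad dh=\sqrt{p'}\,d\hat{\mathsf B}+\zeta\hat a\,dp .
\]
We claim that $NF_\pi$ is the supremum, over spaces and controls, of
\[
\E H-\frac12\E\int\zeta\big(|a|^2dq+|\hat a|^2dp\big)-\frac{k_0}{\zeta_0}-\E\,\KL\big({\rm law}(w,z\,|\,\text{time }1)\,\big\|\,\rho\otimes\nu\big).
\]
Indeed, a law of finite entropy has such a representation, in which $k_s-k_0$ is half the expected energy of the drift up to time $s$. For any other representation, $k_s-k_0$ is at most that quantity \cite{Lehec}, and the entropies enter \eqref{defF} with negative coefficients.

Fix the space and optimize the controls. The best $\hat a$ is the conditional mean $m_s$ of $w$, and the best $a$ is given by \eqref{control}. Note that $\zeta\,dp=\beta g'\,ds$ and $(\int_s^1\zeta)\,dp=\beta(g-\chi g^2)\,ds$. So $N\Psi$ is a supremum of expressions
\[
\E\,w\cdot\!\int\sqrt{b\beta}\,g\,d\hat{\mathsf B}+\frac12\int\beta\Big[g'\big(\E|m_s|^2-Ns\big)-Ng+N\chi g^2\Big]ds-\frac12\cE_g\big(x-\sqrt b\,\mathsf B_1\big)+\text{const}.
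\]
Apart from the term in $g^2$, each is affine in $g$.
\end{proof}

Since $\beta\ge\varepsilon$, the limit $\Psi(t,\cdot,\beta)$ has a unique minimizer in $\cM_t$. The sets $\cM_t$ depend continuously on $t$, because mixing $g$ with the function associated with $\zeta_1$ makes the two upper bounds strict. By \eqref{lipF}, $\Psi$ is jointly continuous, for the uniform topology on $\zeta$ and the weak topology on $\beta$. It follows that the maximum defining $V$ is attained, that $V$ is continuous, and that the minimizer depends continuously on $(t,\beta)$.

\begin{proof}[Proof of Proposition~\ref{extend}]
Work at $t=t_{j+1}$. Let $\beta$ be a maximizer, $g^*$ the corresponding minimizer, and $\bP$ the optimal law. Let $\pi^+$ be the law of $((\omega,G),w,z)$ under $\bP$, conditioned on $\|G\|_\op\le C_{j+1}\sqrt N$. This event has probability at least $1/2$, so $\pi^+$ is a state at stage $j+1$.

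Any part of $\pi^+$ is the marginal of some $\bP'\le L\bP$. Let $\Psi^+_N(g)$ be the function \eqref{Psi} for this part, at our $t$ and $\beta$. Prescribing more of the law can only decrease the maximum. So $\limsup\Psi^+_N(g^*)\le V(t)$, by homogeneity of the old state.

Let $g$ be admissible and put $g_\lambda=(1-\lambda)g^*+\lambda g$. This is a smooth path, along which the old function $\Psi$ has a nonnegative derivative at $\lambda=0$. Use $\bP'$ as a test law at $g_\lambda$. Lemma~\ref{smooth} gives
\[
\liminf\Psi^+_N(g_\lambda)\ge V(t)-O(\lambda^2).
\]
By Lemma~\ref{convex}, $\Psi^+_N(g_\lambda)\le(1-\lambda)\Psi^+_N(g^*)+\lambda\Psi^+_N(g)$. Letting $\lambda\to0$, we find $\liminf\Psi^+_N(g)\ge V(t)$. This holds for every $g$ and every part of $\pi^+$, so Lemma~\ref{select} gives the required state.
\end{proof}

\subsection{Optimality conditions}

Fix a homogeneous state and $t\in(t_j,t_{j+1})$. Let $\beta$ be a maximizer and $\zeta^*$ the corresponding minimizer. Let $R,P$ be given by Lemma~\ref{expand}, and put
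\[
\mu=b\int_0^1\beta,\qquad D(s)=\frac12\int_s^1\big(u-R(u)\big)\,d\zeta^*(u).
\]
By \eqref{HJ}, a small change $\Delta p$ changes the first two terms of $\Psi$ by $\int D\,d(\Delta p)$, to first order.

The choice $\beta=\varepsilon$ and \eqref{lipF} give $V(t)\ge F_1(t)-C$. So \eqref{zeta1} implies $\eta_t\mu\le C$. For large $\bar B$, the set $\{\beta=\bar B\}$ therefore has measure at most $\mu/(\delta\bar B)\le\eta_t$.

The minimizer is continuous in $\beta$, so the first-order condition for the maximum may be computed at fixed $\zeta^*$. The derivative of $\Psi$ in $\beta(s)$ is $b(D/\Lambda^2-\eta_t)$. Thus, almost everywhere,
\[
D\ge\eta_t\Lambda^2\ \text{ on }\{\beta>\varepsilon\},\qquad D\le\eta_t\Lambda^2\le4\eta_t\ \text{ on }\{\beta<\bar B\}.
\]
Consider a component of $\{D>4\eta_t\}$, with endpoints $a<a'$. Its length is at most $\eta_t$, and $D(a')\le4\eta_t$ because $D(1)=0$. Let $s$ belong to it. If $R(s)\ge a$, then $u-R(u)\le\eta_t$ on $[s,a']$, so $D(s)\le5\eta_t$. If $R(s)<a$, then $a>0$ and $D$ is nonincreasing on $[a,s]$, which is impossible. We conclude that
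\begin{equation}
D\le5\eta_t,\qquad\int|D|\,dp\le\frac{5\eta_t\mu+\varepsilon}{\chi^2},\qquad\int D\,dp\ge\eta_t\mu-C\varepsilon .
\label{opt}
\end{equation}
Finally, \eqref{class} gives $\zeta^*(0)\le C\zeta_0e^{2c_*}$.

\subsection{Conservation of the value}

We now prove Proposition~\ref{conserve}. Since $V$ is continuous, it suffices to show that at each interior time
\begin{equation}
\liminf_{r\downarrow0}\frac{V(t+\varsigma r)-V(t)}r\ge-\delta .
\label{dini}
\end{equation}
Keep the maximizer $\beta$ of time $t$, and let $\zeta_r$ minimize $\Psi(t+\varsigma r,\cdot,\beta)$. Then $\zeta_r\to\zeta^*$ uniformly, and $V(t+\varsigma r)\ge\Psi(t+\varsigma r,\zeta_r,\beta)$.

\subsubsection{Backward direction}

Let $\varsigma=-1$. From time $t-r$ to time $t$, the function $\Lambda$ shrinks by a factor of at most $e^{r/\chi}$. As $c_*\ge3/\chi$, we have $\zeta_r\in\cM_t$, and so $V(t)\le\Psi(t,\zeta_r,\beta)$.

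In passing from $t$ to $t-r$ at fixed $\zeta_r$, we have $\Delta\tau=-r$ and $\Delta q(s)=rs$. The derivative $p'$ is multiplied by $1+r/b$, up to an error of at most $2r/\chi+o(r)$. The penalty in \eqref{Psi} increases by $r\eta_t\mu(1/b-c_*)+o(r)$. By \eqref{HJ}, the left side of \eqref{dini} is at least
\[
\frac12\int(R-s)P\,d\zeta^*+\frac1b\int D\,dp-\frac2\chi\int|D|\,dp-\eta_t\mu\Big(\frac1b-c_*\Big)-C\zeta^*(0).
\]
The first term equals $-P(0)D(0)-\int D\,dP$. Since $P$ is nonnegative and nondecreasing, this is at least $-5\eta_tP(1)$. By \eqref{opt} and $c_*\ge10/\chi^3$, the whole expression is at least
\[
-C\big(\eta e^{c_*}+\varepsilon/\delta+\zeta_0e^{2c_*}\big).
\]
This exceeds $-\delta$ with our choice of constants.

\subsubsection{Forward direction}

Let $\varsigma=+1$ and $b_r=b-r$. We turn $\zeta_r$ into a competitor at time $t$ by giving variance $r$ back to the field $y$, distributed according to the overlap $R$.

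Let $\varphi$ be smooth and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. We can make $\|\varphi-R\|_{L^1}$ arbitrarily small. Put
\[
\sigma_r(s)=\frac{b_rs+r\varphi(s)}b,\qquad\tilde\zeta_r=\zeta_r\circ\sigma_r^{-1}.
\]
Let $\Lambda_r,p_r$ correspond to $(t+r,\zeta_r,\beta)$, and $\tilde\Lambda_r,\tilde p_r$ to $(t,\tilde\zeta_r,\beta)$. Then
\[
\tilde\Lambda_r(\sigma_r(s))=\Lambda_r(s)+r\int_s^1\zeta_r\,d\varphi,\qquad\sigma_r'\ge\frac{b_r}b\ge e^{-r/\delta}.
\]
Since $c_*\ge1/\delta$, it follows that $\tilde\zeta_r\in\cM_t$, and so $V(t)\le\Psi(t,\tilde\zeta_r,\beta)$. It also follows that $\|\tilde\Lambda_r-\Lambda_r\|_\infty\le2r$.

After the change of time $\sigma_r$, the two parameters share the function $\zeta_r$. Their differences are $\Delta\tau=-r$, $\Delta q=r\varphi$ and $\Delta p=\tilde p_r\circ\sigma_r-p_r$. By \eqref{HJ}, the first two terms of $\Psi(t,\tilde\zeta_r,\beta)$ exceed those of $\Psi(t+r,\zeta_r,\beta)$ by at most
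\[
\frac12\int\Big[rP(R-\varphi)+(s-R)\Delta p+\frac rb\,p\,(\varphi-s)\Big]d\zeta_r+C\zeta^*(0)r+o(r).
\]
The densities $\zeta_r'$ are bounded and $\Delta p=O(r)$, uniformly in $\varphi$. So we may exchange $\varphi$ and $R$ in this expression at a cost $O(r\|\varphi-R\|_{L^1})$. The integral term then becomes
\[
\frac12\int(s-R)\Big(\Delta p-\frac rb\,p\Big)d\zeta_r .
\]
We split the variation of $p$ as
\[
\Delta p(s)=\big[\tilde p_r(\sigma_r(s))-\tilde p_r(s)\big]+\big[\tilde p_r(s)-p_r(s)\big].
\]
The first bracket has the sign of $\varphi(s)-s$. Up to the same cost, its contribution is nonpositive. The second bracket has derivative $(r/b)p'$, up to an error of at most $(4r/\chi+o(r))p'$. Together with $-(r/b)p$, it therefore contributes at most
\[
\frac{4r}\chi\int|D|\,dp+o(r)\le r\Big(\frac{20\eta_t\mu}{\chi^3}+C\varepsilon\Big)+o(r),
\]
by \eqref{opt}. The penalty at time $t$ exceeds the penalty at time $t+r$ by at least $c_*\eta_t\mu r+o(r)$. As $c_*\ge20/\chi^3$, this absorbs the term in $\mu$.

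Let $r\to0$ and then $\varphi\to R$. The left side of \eqref{dini} is at least $-C(\varepsilon+\zeta_0e^{2c_*})\ge-\delta$. This completes the proof of Proposition~\ref{conserve}. \qed

\section{Conclusion}

The first moment bound, which is exact for the rectangle perceptron, is the case $\zeta\equiv1$ of a family of bounds in which weights and constraints enter separately. We have shown that, after a bounded splitting of the two sets, this family is exact for every Gaussian perceptron with $M=O(N)$, weights of norm $\sqrt N$, and a quadratically softened constraint of radius $O(\sqrt N)$. It thus determines the distance from $XT$ to $A$ up to $o(\sqrt N)$ for arbitrary such sets.

Several questions remain. Our proof gives no useful rate, and it does not cover $M\gg N$ or non-Gaussian patterns. Passing from distance $o(\sqrt N)$ to exact storage requires some regularity of $A$. For a particular non-product set, evaluating the two Parisi equations is a separate problem, although one without a random matrix. Finally, the theorem does not describe the optimal $\zeta$, so it does not by itself decide the conjecture of \cite{APZ} that the wide $u$-function perceptron has full replica symmetry breaking.

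\begin{thebibliography}{99}
\bibitem{GD} E. Gardner and B. Derrida, Optimal storage properties of neural network models, J. Phys. A 21, 271 (1988).
\bibitem{KM} W. Krauth and M. M\'ezard, Storage capacity of memory networks with binary couplings, J. Physique 50, 3057 (1989).
\bibitem{DS} J. Ding and N. Sun, Capacity lower bound for the Ising perceptron, STOC (2019).
\bibitem{Huang} B. Huang, Capacity threshold for the Ising perceptron, FOCS (2024).
\bibitem{Shmalo} Y. Shmalo, The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions, arXiv:2607.11010.
\bibitem{APZ} B. Aubin, W. Perkins and L. Zdeborov\'a, Storage capacity in symmetric binary perceptrons, J. Phys. A 52, 294003 (2019).
\bibitem{PX} W. Perkins and C. Xu, Frozen 1-RSB structure of the symmetric Ising perceptron, arXiv:2102.05163.
\bibitem{ALS} E. Abbe, S. Li and A. Sly, Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron, FOCS (2021).
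\bibitem{OA1} OpenAI, The free energy of the Ising random perceptron, preprint, September 24, 2026.
\bibitem{OA2} OpenAI, The free energy of the spherical random perceptron, preprint, September 24, 2026.
\bibitem{Hopfield} A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, Free energy of the Hopfield model, arXiv:2611.03306.
\bibitem{CM} H.-B. Chen and J.-C. Mourrat, On Hamilton--Jacobi equations and perceptron models, arXiv:2611.20870.
\bibitem{Gordon} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, Lecture Notes in Math. 1317, 84 (1988).
\bibitem{Chevet} S. Chevet, S\'eries de variables al\'eatoires gaussiennes \`a valeurs dans $E\hat\otimes_\varepsilon F$, S\'eminaire sur la g\'eom\'etrie des espaces de Banach, expos\'e 19 (1977--78).
\bibitem{Maillard} A. Maillard, Average-case matrix discrepancy: satisfiability bounds, arXiv:2410.17887.
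\bibitem{Guerra} F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, Commun. Math. Phys. 233, 1 (2003).
\bibitem{BM} J. Barbier and N. Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, Probab. Theory Relat. Fields 174, 1133 (2019).
\bibitem{Mourrat} J.-C. Mourrat, Nonconvex interactions in mean-field spin glass models, Probab. Math. Phys. 2, 281 (2021).
\bibitem{AC} A. Auffinger and W.-K. Chen, The Parisi formula has a unique minimizer, Commun. Math. Phys. 335, 1429 (2015).
\bibitem{CIM} H.-B. Chen, V. Issa and J.-C. Mourrat, The convex structure of the Parisi formula for multi-species spin glasses, arXiv:2508.06397.
\bibitem{MZ} A. Montanari and K. Zhou, Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time?, preprint (2024).
\bibitem{BK} E. Bolthausen and N. Kistler, A quenched large deviation principle and a Parisi formula for a perceptron version of the GREM, arXiv:1011.5686.
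\bibitem{Lehec} J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. H. Poincar\'e Probab. Statist. 49, 885 (2013).
\bibitem{OV} F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, J. Funct. Anal. 173, 361 (2000).
\bibitem{Prekopa} A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34, 335 (1973).
\end{thebibliography}

\section{Appendices}

\subsection{Integration by parts}
\label{app:ibp}

Consider Gaussian coordinates that are revealed at time $s$. For $u\ge s$, the gradient of $\Phi_u$ in these coordinates is the conditional expectation, given $\cG_u$, of the gradient of $H$. For $u<s$ it vanishes. Gaussian integration by parts against the density $e^{\ell_\infty}$ of \eqref{density} therefore gives
\begin{align}
\E\,w\cdot dh_s&=N\Big(1-\int_s^1R_N\,d\zeta\Big)dp(s),\label{ibpw}\\
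\E\,v\cdot dy_s&=\Big(\E|v|^2-\frac M\chi-N\int_s^1P_N\,d\zeta\Big)dq(s),\nonumber\\
\E\,v\cdot\sqrt{\tau/N}\,Gw&=\tau\Big(\E|v|^2-\frac M\chi-N\int_{[0,1]}\Theta_N\,d\zeta\Big).\nonumber
\end{align}
For $s>s_0$, identity \eqref{ibpw} also holds conditionally on an event $E\in\cG_{s_0}$, with $R^E_N$ in place of $R_N$.

At fixed $\zeta$ we have $\dot{\mathcal F}_U=\E\dot H$. Insert the three identities. The terms $\E|v|^2-M/\chi$ cancel because $\tau+q(1)$ is fixed, and we obtain \eqref{deriv}.

For a variation of $\zeta$ alone, differentiating \eqref{pde} gives
\begin{equation}
\frac1N\dot{\mathcal F}_U=\frac12\int\dot\zeta\,\big(P_N\,dq+R_N\,dp\big).
\label{derivzeta}
\end{equation}
The same formulas apply to $\cI^w$ and $\cI^z$ separately. There $R_N\le1$, and $P_N\le C$ by \eqref{vformula}. If $\beta\le B$, then $p'\le B/\chi^2$, and a change of $\zeta$ changes $p'$ by at most $2B\chi^{-3}\|\Delta\zeta\|_{L^1}$. So $S_{T',A'}(\cdot,\beta)$ is Lipschitz in $L^1$, with a constant depending only on $\alpha,\chi,B$.

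\subsection{A quadratic control problem}
\label{app:control}

Let $Y$ be a square integrable random vector on a filtered space, and let $Y_s$ be its conditional expectation at time $s$. We do not assume that $Y$ is known at time $1$. Put $\Lambda(s)=\chi+\int_s^1\zeta\,dq$ and $g=1/\Lambda$, and define
\[
\cE_g(Y)=g(0)\,\E|Y_0|^2+\int_0^1g(s)\,d\,\E|Y_s|^2+g(1)\,\E|Y-Y_1|^2 .
\]
This is linear in $g$ and quadratic in $Y$. For a random vector $v$ with conditional expectations $v_s$,
\begin{equation}
Y=\chi v+\int_0^1\zeta v_s\,dq\qquad\Longleftrightarrow\qquad v=g(1)Y-\int_0^1Y_s\,dg(s).
\label{vformula}
\end{equation}
Indeed, both statements say that the martingale increments of $Y$ are $\Lambda$ times those of $v$, including the initial value and the final jump. In particular $\|v\|_{L^k}\le(2/\chi)\|Y\|_{L^k}$ for $k\ge1$. Under the optimal law of Section~\ref{sec:optimal}, the left identity holds with $Y=x-\int\sqrt{q'}\,d\mathsf B$.

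Finally, taking the supremum over adapted controls $a$,
\begin{equation}
\sup_a\ \E\Big[-\frac1{2\chi}\Big|Y-\int_0^1\zeta a\,dq\Big|^2-\frac12\int_0^1\zeta|a|^2dq\Big]=-\frac12\cE_g(Y).
\label{control}
\end{equation}
The problem is concave, and by \eqref{vformula} the control $a_s=v_s$ satisfies its first-order condition. The value at this control is $-\frac12\big(\chi\E|v|^2+\int\zeta\,\E|v_s|^2dq\big)$. Integration by parts identifies it with $-\frac12\cE_g(Y)$.

\end{document}
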